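# How Far Density-Based Mapper Can Depart from Standard Mapper with the Same Lens

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-based Mapper lets the width of a slice depend on the local density of the data. Its authors ask whether, with the lens held fixed, it can produce graphs that standard Mapper cannot. We show that it can, and measure by how much, for Morse functions on closed connected manifolds. For each $b\ge1$ we construct one surface and one lens whose standard Mapper graphs are all cacti. With midpoints and widths unrestricted, its density-based Mapper graphs are, up to homeomorphism, exactly the nontrivial connected graphs with at most $b$ independent cycles. For an arbitrary lens, the largest attainable treewidth lies between $c\lambda$ and $\lambda+1$. Here $c>0$ is absolute and $\lambda$ is the largest number of Reeb graph loops alive at one level.

Bounding the widths gives a guarantee, whose exact strength we determine. If the midpoints are evenly spaced and slices are widened by at most $s\geq1$ steps on each side, every $(2s+1)$-fat minor of the output is a minor of the standard Mapper graph. This fails for $2s$. Finally, we consider single-linkage clustering with an unsmoothed, standardised nearest-neighbour density estimate. On a suitable surface with fixed parameters, sampling densities arbitrarily close to each other produce subdivisions of any prescribed finite list of nontrivial connected graphs.

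## 1 Introduction

A common way to explore a large point cloud is to summarise it by a graph. *Mapper* (Singh et al., 2007) does this using a function $f:X\to\mathbb R$, called the lens, on the space $X$ from which the points are drawn. It cuts $X$ into overlapping slices according to $f$, clusters each slice, and joins clusters that overlap. The result approximates the Reeb graph $R_f(X)$ in bottleneck distance (Carrière and Oudot, 2018; Carrière et al., 2018) and in interleaving distance (see Pegoraro et al., 2026, for recent bounds).

When the density of the data is uneven, no single slice width suits all of $X$. Ruscitti and McInnes (2024) address this with *kerneled covers*, in which a slice is wide where the data is sparse and narrow where it is dense. Their application is temporal topic modelling, where the user reads from the graph which topics split and merge. For that purpose the connections in the graph matter, and a bottleneck bound does not determine them. They close by asking whether, for a fixed lens, there are density-based Mapper graphs that are not standard Mapper graphs.

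In this article we answer that question and find how large the difference can be. On a suitable surface, the number of loops is the only restriction on the homeomorphism type of the output. For a general lens, the worst possible treewidth is determined, up to a constant factor, by how the loops of the Reeb graph overlap in height. These two constructions use very wide kernels, with points lying in many slices. The algorithm of Ruscitti and McInnes accepts such covers, but their convergence theory excludes them. We therefore also treat bounded widths, and find the exact scale above which the minors of the output come from standard Mapper. Below that scale any graph can appear as a minor. This happens even for the covers admitted by their theory, with widths varying by an arbitrarily small factor, on a surface chosen to suit the cover.

The closest earlier work is that of Alvarado et al. (2024), who show that any graph is a Mapper graph. They choose the lens and its target space to suit the graph, and they use trivial clustering. Realisation theorems for Reeb graphs, such as that of Michalak (2018), also choose the function to suit the graph. Here the lens is chosen first, and clusters are true connected components. Widening slices is related to the smoothing of Reeb graphs by de Silva et al. (2016), and to its variable-radius version by Wang et al. (2024). Our upper bounds adapt two existing ideas. Dey et al. (2017) proved that nerves of connected covers create no new first homology, and Georgakopoulos and Papasoglu (2023) observed that fat minors persist under maps that distort distances boundedly.

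Section 2 sets up the graphs and shows that their cycles come from the Reeb graph. Section 3 treats an arbitrary lens, and Section 4 constructs the lens that produces every graph. In Section 5 we bound the kernel width, and in Section 6 we pass to random samples.

## 2 Kerneled Covers with a Fixed Lens

Throughout, $X$ is a closed connected smooth manifold and $f$ is a Morse function, scaled so that $f(X)=[0,1]$. Graphs are finite and may have parallel edges. We write $b_1$ for the number of independent cycles and $\operatorname{tw}$ for treewidth.

### 2.1 Width Functions and Their Graphs

**Definition 1 (Grid, width function).** A *grid* consists of midpoints $0=m_0<\dots<m_N=1$ and a number $r$ with $m_{i+1}-m_i<2r$ for all $i$. Let $U_i=(m_i-r,m_i+r)$. The grid is *uniform* if $m_i=i\Delta$, where $\Delta=1/N$, and $\Delta/2<r<\Delta$. A *width function* is a continuous map $w:X\to[r,\infty)$. Its *slices* are the open sets
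$$V_i=\{x\in X : |f(x)-m_i|<w(x)\}.$$

This is the kerneled cover of a square kernel whose width depends on the density at $x$. A thresholded Gaussian kernel gives slices of the same form. The inequality $w\ge r$ is the *sufficient width* condition of Ruscitti and McInnes, and it ensures that $f^{-1}(U_i)\subset V_i$.

**Definition 2.** The *density-based Mapper graph* $G_w$ has a vertex at level $i$ for each component of $V_i$. It has an edge in layer $i$ for each component of $V_i\cap V_{i+1}$, joining the two vertices that contain that component. We consider only width functions for which this graph is finite.

A *standard Mapper graph* is defined in the same way from the sets $f^{-1}(I_i)$. Here $I_0,I_1,\dots$ is any finite cover of $[0,1]$ by open intervals, none containing another, in which only consecutive intervals meet.

Only consecutive slices are joined, as in both the algorithm and the zigzag definition of Ruscitti and McInnes. We keep parallel edges. Merging them affects none of our results, since the upper bounds pass to subgraphs and the graphs we realise can be taken simple.

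On a uniform grid, the constant function $w=r$ gives a standard Mapper graph, denoted $G_r$. If $w\le\Delta$, then no three slices meet and no slice is redundant. Such covers are *regular* in the sense used in their convergence theory.

**Example 3.** Let $f$ be the height on a round sphere, with a uniform grid, so that $G_r$ is a path. Choose a small closed disc in $f^{-1}(m_i,m_{i+1}-r)$. Raise $w$ inside it by a bump of maximum value $\Delta$. The slice $V_{i+1}$ gains an isolated piece, which lies in $V_i$. For $i\le N-2$, this gives $G_w$ a branch that the Reeb graph lacks, however fine the grid.

Thus the inclusion of persistence diagrams stated in Section 4.4 of Ruscitti and McInnes (2024) needs a hypothesis beyond regularity. The extra branch is short, so it does not conflict with a bottleneck bound. We use none of their theorems below.

### 2.2 Lifting Cycles

For each $x$, the indices $i$ with $x\in V_i$ are consecutive. The vertices and edges containing $x$ therefore form a path $\pi(x)$ in $G_w$, with one vertex at each of those levels.

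For $0\le i<N$, choose a regular value $t_i\in(m_i,m_{i+1})\cap U_i\cap U_{i+1}$. Put $t_{-1}=0$, $t_N=1$ and $X_i=f^{-1}[t_{i-1},t_i]$, so that $X_i\subset V_i$. Let $Q$ be the graph whose vertices are the components of the sets $X_i$ and whose edges are the components of the sets $f^{-1}(t_i)$. It is obtained from a subdivision of $R_f(X)$ by contracting connected subgraphs. Inclusion defines a graph map $\phi:Q\to G_w$ that preserves levels and layers. We write $Z(\cdot)$ for the cycle space over $\mathbb F_2$.

**Proposition 4.** *The graph $G_w$ is connected, and $\phi$ maps $Z(Q)$ onto $Z(G_w)$. In particular, $b_1(G_w)\le b_1(R_f(X))$.*

*Proof.* Every path $\pi(x)$ meets the connected graph $\phi(Q)$, so $G_w$ is connected.

Let $\omega$ be an $\mathbb F_2$-valued function on the edges of $G_w$ that sums to zero on every element of $\phi(Z(Q))$. By duality, it suffices to show that $\omega$ is a coboundary. Its pullback to $Q$ is the coboundary of some function $g$ on the vertices of $Q$. For $x\in V_i\cap X_j$, define
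$$h_i(x)=g(\text{component of }x\text{ in }X_j)+\sum_e\omega(e),$$
where $e$ runs over the edges of $\pi(x)$ between levels $j$ and $i$. When $f(x)=t_j$, the choices $j$ and $j+1$ give the same value, by the definition of $g$.

Components of the open sets $V_l\cap V_{l+1}$ are open, and $X_j$ has finitely many components. Hence $h_i$ is locally constant on each $V_i\cap X_j$. These finitely many sets are closed in $V_i$ and cover it, so $h_i$ is constant on each component of $V_i$. The $h_i$ therefore define a function on the vertices of $G_w$. For $x\in V_i\cap V_{i+1}$, the sum $h_i(x)+h_{i+1}(x)$ is the value of $\omega$ on the edge in layer $i$ containing $x$. So $\omega$ is a coboundary. ∎

## 3 Treewidth for an Arbitrary Lens

Proposition 4 limits the number of cycles, but not the way they are linked. We measure this by treewidth, and show that the worst case is governed by one number.

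**Definition 5 (Loop overlap).** For a regular value $t\in(0,1)$, let $\Gamma_t$ be the following connected bipartite graph. Its vertices are the components of $\{f\le t\}$ and of $\{f\ge t\}$, and its edges are the components of $f^{-1}(t)$. The *loop overlap* of $f$ is
$$\lambda=\max_t\, b_1(\Gamma_t).$$

In the language of extended persistence, $b_1(\Gamma_t)$ counts the loops of the Reeb graph whose vertical span contains $t$. We will need only the definition. A closely related quantity is the matroid pathwidth studied by Kashyap (2008).

For the upper bound we use a theorem of Hliněný and Whittle (2006, 2009): the treewidth of a graph with at least one edge equals the tree-width of its cycle matroid. We need the following special case. Order the edge set $E$ linearly, and let $F_e^-$ and $F_e^+$ be the sets of edges before and after $e$. If $\operatorname{rk}$ is the rank function of the cycle matroid, then
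$$\operatorname{tw}\le\max_{e\in E}\big[\operatorname{rk}(E\setminus F_e^-)+\operatorname{rk}(E\setminus F_e^+)-\operatorname{rk}(E)\big].\tag{1}$$

**Proposition 6.** *For every grid and width function, $\operatorname{tw}(G_w)\le\lambda+1$.*

*Proof.* Let $E_{<i}$ and $E_{>i}$ be the sets of edges of $G_w$ in layers below and above $i$. They share no vertex, so the cycles that avoid layer $i$ form the space $Z(E_{<i})\oplus Z(E_{>i})$.

Contracting every edge of $Q$ outside layer $i$ gives $\Gamma_{t_i}$. Hence the cycles of $Q$ that avoid layer $i$ have codimension $b_1(\Gamma_{t_i})\le\lambda$ in $Z(Q)$. The map $\phi$ preserves layers and is onto by Proposition 4, so
$$\dim Z(E)-\dim Z(E_{<i})-\dim Z(E_{>i})\le\lambda.\tag{2}$$

Order the edges by layer, and let $e$ lie in layer $i$. Since $\operatorname{rk}(F)=|F|-\dim Z(F)$, the bracket in (1) equals
$$1+\dim Z(E)-\dim Z(E\setminus F_e^-)-\dim Z(E\setminus F_e^+).$$
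We have $E\setminus F_e^-\supset E_{>i}$ and $E\setminus F_e^+\supset E_{<i}$. By (2), the bracket is at most $\lambda+1$. ∎

For the lower bound, picture data that is sparse except during a burst on each of $\lambda$ strands. The sparse part collapses to a single timeline, and each burst becomes a chord of it.

**Proposition 7.** *Let $H$ be a simple graph with at most $\lambda$ edges. For every sufficiently fine uniform grid, there is a width function $w\le2$ such that $G_w$ contains a subdivision of $H$.*

*Proof.* Choose $t$ with $b_1(\Gamma_t)=\lambda$, and an interval $[u,u']$ around $t$ with no critical values. Identify $f^{-1}[u,u']$ with $f^{-1}(t)\times[u,u']$, so that $f$ is the second coordinate $y$. Fix a spanning tree of $\Gamma_t$. To the $j$th edge of $H$, assign its own edge $C_j$ of $\Gamma_t$ outside that tree. The set
$$Y=X\setminus\bigcup_j C_j\times(u,u')$$
is connected.

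Place the vertices of $H$ at indices that are at least two apart and whose midpoints lie in $(u,u')$. Let $\alpha_j<\gamma_j$ be the indices of the ends of the $j$th edge. Set $w=2$ on $Y$, and on $C_j\times[u,u']$ set
$$w(y)=\min\{2,\ r+\Lambda\operatorname{dist}(y,[m_{\alpha_j},m_{\gamma_j}])\}.$$
Here $\Lambda>1$ is large enough that $w(u)=w(u')=2$. Every slice contains $Y$.

Fix $j$. The heights in this cylinder that $V_i$ omits form the two sets
$$J_i^-=\{y:y+w(y)\le m_i\},\qquad J_i^+=\{y:y-w(y)\ge m_i\}.$$
Removing the cap at $2$ changes neither set. Without the cap, $y+w(y)$ is convex with minimum $m_{\alpha_j}+r$. So $J_i^-$ is a closed interval that grows with $i$, and it is nonempty exactly when $i>\alpha_j$. In the same way, $J_i^+$ is a closed interval that shrinks with $i$, and it is nonempty exactly when $i<\gamma_j$.

The interval $J_i^-$ lies strictly below $J_i^+$. So $V_i$ has a component in this cylinder that misses $Y$ exactly when $\alpha_j<i<\gamma_j$, and there is then only one. The set $V_i\cap V_{i+1}$ omits $J_{i+1}^-$ and $J_i^+$. The first lies strictly below the second, because $m_{i+1}-r<m_i+r$. So $V_i\cap V_{i+1}$ has such a component exactly when $\alpha_j\le i<\gamma_j$.

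Thus $G_w$ consists of the path $v_0\cdots v_N$ of components containing $Y$, together with a new path from $v_{\alpha_j}$ to $v_{\gamma_j}$ for each $j$. The new paths are internally disjoint, and with the vertices placed above they form a subdivision of $H$. ∎

**Theorem 8.** *There is an absolute constant $c>0$ such that, for every Morse function on a closed connected manifold,*
$$c\lambda\le\max\operatorname{tw}(G_w)\le\lambda+1,$$
*where the maximum is over all grids and width functions. The lower bound is attained using uniform grids.*

*Proof.* Bounded-degree expanders have treewidth linear in their size (Grohe and Marx, 2009). So for some $c>0$ and every $\lambda$, there is a simple graph with at most $\lambda$ edges and treewidth at least $c\lambda$. Apply Propositions 6 and 7. ∎

## 4 A Lens That Produces Every Graph

### 4.1 Baskets

We now choose a lens whose loops all overlap in height, but are linked in the simplest possible way.

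**Definition 9 (Basket).** Fix $b\ge1$ and $0<a_0<a<1/2$. Form a graph, with heights in $[0,1]$, as follows.

1. A trunk starts at height $0$ and splits repeatedly in two, until there are $b$ stems.
2. Each stem splits into two strands. All splittings occur at heights in $(a_0,a)$.
3. The two strands of each stem rejoin at a height above $1-a$, and continue to a maximum. The highest maximum is at height $1$.

All vertices have distinct heights. A *basket* is a surface of genus $b$ bounding a neighbourhood of this graph in $\mathbb R^3$, shaped so that the height $f$ is a Morse function with this Reeb graph.

A basket has three parts.

- The *base* $P=f^{-1}[0,a]$ is a sphere with $2b$ holes.
- The set $f^{-1}[a,1-a]$ consists of $2b$ cylinders, the *legs*.
- The set $f^{-1}[1-a,1]$ consists of $b$ annuli, the *arches*. The $j$th arch joins legs $2j-1$ and $2j$.

We write $\hat P$ for the sphere obtained by capping the holes of $P$. Recall that a *cactus* is a connected graph in which no two cycles share an edge. It is planar and has treewidth at most $2$, so it has no $K_4$ minor.

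**Proposition 10.** *Every standard Mapper graph of a basket is a cactus.*

*Proof.* Components of preimages of open intervals can be computed in the Reeb graph $R$. Identify the two strands of each stem, whose common span we call $[u_j,u_j']$. This gives a tree $T$ in which every point has a unique descending path to the root.

In $T$, each component over $I_i$, for $i\ge1$, contains exactly one component over $I_{i-1}\cap I_i$, since these two intervals have the same left endpoint. So every vertex of the Mapper graph of $T$ has at most one downward edge, and this Mapper graph is a tree.

Components over an open interval $I$ in $R$ correspond bijectively to those in $T$, with one exception. When $I\subset(u_j,u_j')$, the component in the $j$th identified strand has two preimages. For fixed $j$, the affected vertices and edges, if any, form a path without its endpoints, whose inner vertices have degree two. Paths for different $j$ share no edge. Doubling these paths in a tree gives a cactus. ∎

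### 4.2 Drawing a Tree on the Base

Call a grid *adapted* to the basket if $N\ge2$, $a<m_1-r$ and $m_{N-1}+r<1-a$. Since $m_1<2r$, this implies $a<r$. A uniform grid with $N\geq2$ is adapted exactly when $a<\Delta-r$.

**Proposition 11.** *Fix an adapted grid. Let $T$ be a rooted tree of height $N$, and let $\ell$ assign a node of depth $N$ to each leg. There is a width function $w\le2$ for which $G_w$ is the graph obtained from $T$ by identifying $\ell(2j-1)$ with $\ell(2j)$ for every $j$.*

*Proof.* Choose a closed disc $D_v\subset\hat P$ for each node $v$ other than the root, so that:

- the discs of siblings are disjoint;
- each disc lies in the interior of the disc of its parent, when that parent is not the root;
- the cap of leg $j$ lies in the interior of $D_{\ell(j)}$.

To see that this is possible, draw the discs and then the caps on an abstract sphere. Any two spheres with $2b$ labelled holes are homeomorphic, respecting the labels.

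Choose numbers
$$c_0=r+a<m_1<c_1<m_2<\dots<m_N<c_N=2.$$
Take thin disjoint annuli around the circles $\partial D_v$, missing the caps. Across the annulus of a node of depth $i$, let $\psi$ increase strictly from $c_{i-1}$ outside to $c_i$ inside, with $\psi=m_i$ on $\partial D_v$. Extend $\psi$ to be locally constant elsewhere. For $i\ge1$, the set $\{\psi>m_i\}$ is then the union of the open discs of depth $i$.

Write each arch as $S^1\times[-1,1]$. On it, let $\psi'$ be a continuous, strictly decreasing function of the absolute value of the second coordinate. Let it run from $1-a-r$ on the central circle to $-1$ on the boundary. Define
$$w=\begin{cases}\psi-f&\text{on the base},\\ 2-a&\text{on the legs},\\ f-\psi'&\text{on the arches}.\end{cases}$$
This is continuous, and $r\le w\le2$. The slices are as follows.

- Every slice contains all the legs, since $2-a>1$.
- The base lies in $V_0$, since $a<r$. For $i\ge1$ we have $f<m_i$ on the base, so $V_i\cap P=\{\psi>m_i\}\cap P$.
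- The arches lie in $V_N$. For $i<N$, the slice $V_i$ meets each arch in $\{\psi'<m_i\}$. This is a pair of disjoint boundary collars, since $-1<m_i<1-a-r$.

It follows that $V_0$ is connected. For $0<i<N$, the slice $V_i$ has one component for each node $v$ of depth $i$. It consists of the connected set $P\cap\operatorname{int}D_v$, the legs attached to it, and their collars. In $V_N$, the corresponding pieces are joined by the arches, which makes exactly the stated identifications.

Finally, $V_i\cap V_{i+1}$ meets the base in $\{\psi>m_{i+1}\}$ and the arches in disjoint collars. It therefore has one component for each node of depth $i+1$, and this edge joins the node to its parent. ∎

**Theorem 12.** *Let $(X,f)$ be a basket of genus $b$. All of its standard Mapper graphs are cacti, but the following hold.*

1. *Fix an adapted grid. Every connected simple graph $H$ with at least one edge, $b_1(H)\le b$ and radius less than $N$ has a subdivision equal to $G_w$ for some $w\le2$.*
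2. *Suppose $a\le1/10$. Over all grids and width functions, the graphs $G_w$ are, up to homeomorphism, exactly the connected graphs with at least one edge and $b_1\le b$.*

*Proof.* The first assertion is Proposition 10.

For part 1, take a breadth-first spanning tree of $H$ rooted at a centre. Its height is less than $N$. For each remaining edge $uv$, attach new paths at $u$ and at $v$ that end at depth $N$. Assign the two legs of one arch to their ends, using a different arch for each edge. If $H$ is a tree, instead subdivide the edge to a non-root leaf until that leaf has depth $N$. Assign all unused legs to a single node of depth $N$. Proposition 11 then gives a subdivision of $H$.

For part 2, necessity is Proposition 4. For sufficiency, subdivide the given graph to make it simple, and take $N\ge3$ greater than its radius. Any grid with $r=1/4$, $m_1=2/5$ and $m_{N-1}=3/5$ is adapted, so part 1 applies. ∎

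## 5 Bounding the Kernel Width

The constructions so far use widths comparable to the whole range of $f$. We now fix a uniform grid and ask what can be guaranteed under a bound on $w$. The answer uses the following notion (Georgakopoulos and Papasoglu, 2023).

**Definition 13 (Fat minor).** A simple graph $H$ is a *$K$-fat minor* of $G$, for $K\geq 1$, if $G$ contains a connected subgraph $B_v$ for each vertex $v$ of $H$, and a path $\Pi_{uv}$ for each edge $uv$, such that:

1. $\Pi_{uv}$ runs from $B_u$ to $B_v$ and meets them only at its ends;
2. any two of these subgraphs are at graph distance at least $K$, unless they are a path $\Pi_{uv}$ and one of $B_u,B_v$.

**Proposition 14.** *Suppose $w\le r+s\Delta$ for an integer $s\ge0$. Then every $(2s+1)$-fat minor of $G_w$ is a minor of $G_r$.*

*Proof.* Let $A$ be a vertex of $G_w$ at level $i$. Define its *shadow* to be the set of vertices of $G_r$ that meet $A$ and lie at levels $j$ with $|j-i|\le s$. By the bound on $w$, these open sets cover $A$. Two distinct vertices of $G_r$ that intersect are adjacent. Since $A$ is connected, its shadow is connected in $G_r$.

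If $A$ and $A'$ are adjacent, they share a point $x$. Each of their shadows has a vertex containing $x$, and these two vertices are equal or adjacent. Hence the shadow of any connected subgraph, meaning the union of the shadows of its vertices, is connected.

Now suppose that a vertex $C$ of $G_r$, at level $j$, lies in the shadows of both $A$ and $A'$. Let $\tilde C$ be the component of $V_j$ containing $C$. For $x\in C\cap A$, the path $\pi(x)$ joins $A$ to $\tilde C$ in at most $s$ steps. The same holds for $A'$, so $A$ and $A'$ are at distance at most $2s$.

Given a $(2s+1)$-fat minor, the shadows of the $B_v$ are therefore connected and pairwise disjoint. The shadow of $\Pi_{uv}$ is connected and meets the shadows of $B_u$ and $B_v$. It is disjoint from the shadows of all the other pieces. Choosing in it a shortest path between the shadows of $B_u$ and $B_v$ exhibits $H$ as a minor of $G_r$. ∎

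**Proposition 15.** *Let $b,s\ge1$, $N\ge3s$ and $W>r+(s-1)\Delta$. There is a basket of genus $b$ with the following property. For every simple graph $H$ with $b$ edges and no isolated vertices, some $G_w$ with $w\le W$ contains $H$ as a $2s$-fat minor, and contains a subdivision of $H$.*

*Proof.* Choose $0<\eta<\Delta-r$ with $r+(s-1)\Delta+2\eta\le W$. Take a basket with
$$\Delta-r-\eta<a_0<a<\Delta-r.$$
Assign legs $2j-1$ and $2j$ to the two ends of the $j$th edge of $H$. Choose disjoint closed discs $D_v\subset\hat P$, one for each vertex of $H$, missing the disc $f^{-1}[0,a_0]$. Choose them so that the interior of $D_v$ contains the caps of the legs assigned to $v$.

Put $\tau=m_s+\eta$. Let $\psi$ vanish on the base outside the discs, and increase strictly from $0$ to $\tau$ across a thin collar inside each $\partial D_v$. Let $\psi=\tau$ on the rest of $X$. Define
$$w=\max\{r,\psi-f\}.$$
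Wherever $\psi>0$ we have $f>a_0$, so $w\le\max\{r,\tau-a_0\}\le W$. The slices are
$$V_i=f^{-1}(U_i)\cup\{\psi>m_i,\ 2f<\psi+m_i\}.$$

For $i>s$ the second set is empty. For $i\le s$, the part of $V_i$ outside the base is
$$\big\{a<f<\max\{m_i+r,\,(\tau+m_i)/2\}\big\}.$$
The upper limit here is at most $m_s+r<1-a$, so this is an initial portion of every leg. The base lies in $V_0$. For $1\le i\le s$, the set $V_i\cap P=\{\psi>m_i\}\cap P$ has one component in each $D_v$.

Thus $V_0$ is connected. For $1\le i\le s$, both $V_i$ and $V_{i-1}\cap V_i$ have one component for each vertex of $H$. All later slices and overlaps are those of standard Mapper. They have one component per leg, except that $V_N$ has one per arch.

So $G_w$ is obtained from $H$ in two steps. First replace each edge by a path of length $2(N-s)$. Then join a new vertex to each original vertex by a path of length $s$.

Let $B_v$ consist of $v$ and the first $s$ edges of each replaced edge at $v$. Let $\Pi_e$ be the remaining middle part of the replaced edge $e$, which has length $2N-4s\ge2s$. We check the three kinds of distance.

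- A path between $B_u$ and $B_v$ passes through the new vertex or traverses some $\Pi_e$. It has length at least $2s$.
- A path between two different $\Pi_e$ needs $s$ steps to reach an original vertex, and $s$ more to leave one.
- A path from $\Pi_e$ to a non-incident $B_u$ passes through $B_v$ for an end $v$ of $e$. The first case applies.

Hence the minor is $2s$-fat. ∎

**Theorem 16.** *Fix a uniform grid and a bound $W>r$, and let $s=\lceil(W-r)/\Delta\rceil$.*

1. *For every $(X,f)$ and every $w\le W$, each $(2s+1)$-fat minor of $G_w$ is a minor of $G_r$.*
2. *If $N\ge3s$, then $2s+1$ cannot be replaced by $2s$. For each $b$ there is a basket on which every simple graph with $b$ edges and no isolated vertices is a $2s$-fat minor of some $G_w$ with $w\le W$. Every standard Mapper graph of this basket is a cactus.*

*Proof.* Combine Propositions 10, 14 and 15. ∎

In particular, take $N\ge3$ and $W=(1+\epsilon)r\le\Delta$, for any small $\epsilon>0$. The covers in part 2 are then regular, and their widths vary by a factor of at most $1+\epsilon$. They still contain subdivisions of arbitrary graphs with $b$ edges. The basket depends on the grid and on $\epsilon$, but not on the graph.

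Part 1 also gives lower bounds on the ratio $\max w/r$, which is the quantity controlled by the parameter $c_{\max}$ of Ruscitti and McInnes.

**Example 17.** Suppose a basket with a uniform grid produces a subdivision of the $q\times q$ square lattice, for large $q$. Scaling a fixed plane drawing of $K_4$ shows that the lattice has an $\Omega(q)$-fat $K_4$ minor, and so does every subdivision of it. Since $G_r$ has no $K_4$ minor, part 1 with $W=\max w$ gives $s=\Omega(q)$. Hence
$$\max w>r+(s-1)\Delta\ge sr,$$
and $\max w/r=\Omega(q)$. Conversely, Theorem 12 with $N=q+1$ and $b=(q-1)^2$ produces such a subdivision with $\max w/r<4(q+1)$. The least possible ratio therefore has order $q$.

## 6 Realisation from Samples

In practice $w$ is computed from the data. We now show that the graphs of Theorem 12 arise in this way, through changes to the sampling density alone. Fix a uniform grid with $N\ge2$, and let
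$$\theta(z)=\frac{8}{1+e^{-z}}.$$

**Algorithm.**

Input: a sample $\mathbb X_n$ from a surface $X\subset\mathbb R^3$, an integer $k$, and a scale $\delta>0$.

1. For each sample point $x$, let $\beta(x)$ be the difference between the largest and smallest values of $f$ on its $k$ nearest neighbours, divided by $k$.
2. Let $\hat z=(\beta-\hat\mu)/\hat\sigma$, where $\hat\mu$ and $\hat\sigma$ are the sample mean and standard deviation of $\beta$. Let $\hat w=\max\{r,\theta(\hat z)\}$.
3. Cluster each set $\hat V_i=\{x\in\mathbb X_n:|f(x)-m_i|<\hat w(x)\}$ by single linkage at scale $\delta$.
4. Join two clusters in consecutive slices when they share a point.

This uses the density estimate and the standardised sigmoid of Ruscitti and McInnes, with $c_{\max}=8/r$. There are two differences. We clip the width below at $r$, to guarantee sufficient width. We also omit their smoothing of $\beta$ by a window of fixed size, and our result does not cover that step.

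### 6.1 Convergence of the Discrete Graph

Call a width function *clean* if it has the following two properties.

- The set $F_i=\{|f-m_i|\le w\}$ is the closure of $V_i$, for every $i$.
- Disjoint vertices of $G_w$ at equal or consecutive levels have disjoint closures.

The width function of Proposition 11 is clean, because taking closures only replaces its open discs and collars by closed ones.

**Proposition 18.** *Let $w$ be clean. For every sufficiently small $\delta>0$, there are $\epsilon>0$ and a neighbourhood $O$ of the critical points of $f$ with the following property. Suppose that $\mathbb X_n$ is $\epsilon$-dense in $X$, that $\hat w\le w+\epsilon$ on $\mathbb X_n$, and that $\hat w\ge w-\epsilon$ on $\mathbb X_n\setminus O$. Then steps 3 and 4 return $G_w$, with parallel edges merged.*

*Proof.* Take $\delta$ so small that any two disjoint closures of vertices are more than $3\delta$ apart. Choose finitely many regular points of $f$, including a subset of $V_i$ that is $\delta/8$-dense in $F_i$ for each $i$, and a point in each edge of $G_w$. Choose $O$ so that its closure misses these points.

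For small $\epsilon$, a sample point within $\epsilon$ of a chosen point lies in $\hat V_i$ whenever that chosen point lies in $V_i$. By compactness, the set $\{|f-m_i|\le w+\epsilon\}$ lies within $\delta/4$ of $F_i$ for small $\epsilon$. So the Hausdorff distance between $\hat V_i$ and $F_i$ is at most $\delta/4$.

The points of $\hat V_i$ within $\delta/4$ of one component of $F_i$ belong to a single cluster. Otherwise the closed $\delta/4$-neighbourhoods of their clusters would disconnect that component. Different components give different clusters, by the choice of $\delta$. Adjacent vertices give clusters that share a sample point near the chosen point of their edge. Non-adjacent vertices at consecutive levels are more than $3\delta$ apart, so their clusters share no point. ∎

Write $g=|\nabla f|$ for the norm of the gradient of $f$ along $X$. Densities are taken with respect to surface area.

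**Proposition 19.** *Let $\mathbb X_n$ be drawn independently from a continuous positive density $p$. Suppose $k/\log n\to\infty$ and $k/n\to0$. Let $z_p$ be the function $g/\sqrt p$, standardised to have mean $0$ and variance $1$ under $p$. Then $\max_{\mathbb X_n}|\hat z-z_p|\to0$ in probability.*

*Proof.* Fix a small $\epsilon>0$, and let $\rho(x)=\sqrt{k/(n\pi p(x))}$. The balls about $x$ of radii $(1\pm\epsilon)\rho(x)$ have probabilities $(1+o(1))(1\pm\epsilon)^2k/n$, uniformly in $x$. Apply Chernoff's inequality and take a union bound over the sample. With probability tending to one, every $k$th nearest neighbour distance lies between these two radii.

A union bound over a net shows that, with probability tending to one, the sample is also $\epsilon\sqrt{k/n}$-dense in $X$. On these events, Taylor's theorem gives
$$k\beta(x)=2\rho(x)\big(g(x)+O(\epsilon)+o(1)\big),$$
uniformly over the sample. Hence $\sqrt{nk}\,\beta$ converges uniformly, in probability, to $2g/\sqrt{\pi p}$. This limit is bounded and continuous. It is not constant, since it vanishes exactly at the critical points. The law of large numbers, applied to its first two moments, completes the proof. ∎

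### 6.2 Choosing the Density

Let $p_0=g^2/\int_Xg^2$. This is the density for which $g/\sqrt{p_0}$ is constant off the critical points, so it describes data of uniform lens-space density.

**Theorem 20.** *Fix $b\ge1$ and a uniform grid with $N\ge2$. There is a basket $X\subset\mathbb R^3$ of genus $b$ with the following property.*

*Let $H$ be a connected simple graph with at least one edge, $b_1(H)\le b$ and radius less than $N$. For every sufficiently small $\delta>0$ and every $\eta>0$, there is a continuous positive density $p$ with $\sup|p-p_0|<\eta$ such that the algorithm, applied to independent samples from $p$, returns a subdivision of $H$ with probability tending to one. Here $n\to\infty$, $k/\log n\to\infty$ and $k/n\to0$.*

*Proof.* Let $\nu$ be the measure with density $p_0$. Put $z_-=\theta^{-1}(r)$ and $\epsilon_0=1/(10z_-^2)$. Since $r<1/2$, we have $z_-<-2$ and $\epsilon_0<1/40$.

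Start with any basket to which the grid is adapted. Deform a band of one leg into a vertical cylinder over a very long simple closed curve, without creating critical points. On that band $g=1$. We can thus arrange that the base and arches together have $\nu$-measure at most $\epsilon_0$. This choice does not depend on $H$.

Let $w$ be the width function for $H$ from Theorem 12. We first replace it by one whose standardisation is exact. Note that $\theta^{-1}(w)$ takes values in $[z_-,-1)$, because $w\le2<\theta(-1)$.

Let $z_1=\theta^{-1}(w)$ on the base and arches. Extend it continuously over the legs, rising to $0$ in thin collars and vanishing elsewhere. With thin enough collars, the support of $z_1$ has $\nu$-measure at most $2\epsilon_0$. Choose continuous functions $\chi\ge0$ and $\xi\ge-1$, whose supports are disjoint from each other and from that of $z_1$, such that
$$\int\chi\,d\nu=1,\qquad\int\chi^2\,d\nu\le4,\qquad\int\xi\,d\nu=0,\qquad\int\xi^2\,d\nu=1.$$
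For $\chi$, approximate the normalised indicator of a region of measure $1/3$. For $\xi$, take a tall narrow bump minus a shallow wide one. Define
$$z=z_1+\alpha\chi+\gamma\xi,\qquad\alpha=-\int z_1\,d\nu,\qquad\gamma=\Big(1-\int z_1^2\,d\nu-\alpha^2\int\chi^2\,d\nu\Big)^{1/2}.$$
We have $\alpha\ge0$ and $\alpha^2\le\int z_1^2\,d\nu\le1/5$, so $\gamma\in[0,1]$. The function $z$ has mean $0$ and variance $1$ under $\nu$.

The function $\theta(z)$ equals $w$ on the base and arches, and is at least $2-a$ on the legs. It is therefore a clean width function with the same slices as $w$. Fix a small $\delta$, and take $\epsilon$ and $O$ from Proposition 18 applied to $\theta(z)$.

For $M>\max|z|$ and $\kappa>0$, consider the density
$$p\ \propto\ \frac{g^2+\kappa}{(M+z)^2}.$$
For this density, $g/\sqrt p$ is a constant multiple of
$$y=(M+z)\frac{g}{\sqrt{g^2+\kappa}}.$$
Let $\kappa\to0$ with $M$ fixed. Then $p$ converges uniformly to the density $p_M\propto g^2/(M+z)^2$. Also $0\le y\le M+z$ everywhere, and $y\to M+z$ uniformly outside every neighbourhood of the critical points. Hence the mean and variance of $y$ under $p$ converge to those of $M+z$ under $p_M$.

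As $M\to\infty$, the density $p_M$ converges uniformly to $p_0$. So the mean and variance of $z$ under $p_M$ tend to $0$ and $1$. Choosing first $M$ large and then $\kappa$ small, we obtain $\sup|p-p_0|<\eta$ together with
$$\theta(z_p)\le\theta(z)+\epsilon/2\ \text{ on }X,\qquad\theta(z_p)\ge\theta(z)-\epsilon/2\ \text{ on }X\setminus O.$$

By Proposition 19, with probability tending to one, $\hat w$ satisfies both inequalities required by Proposition 18. Clipping at $r$ preserves them, since $\theta(z)\ge r$. The sample is also $\epsilon$-dense with probability tending to one. The output is then $G_w$, which is a subdivision of $H$. ∎

For a finite list of graphs, one choice of $b$, $N$ and $\delta$ serves them all. The surface, the lens and every parameter of the algorithm are then fixed, and only the density changes. The densities can be taken close to each other because dividing by $\hat\sigma$ magnifies small variations in $\beta$.

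## 7 Conclusions and Future Research

### 7.1 Conclusions

We compared density-based Mapper with standard Mapper for the same Morse function on a closed connected manifold. The results are:

1. A single lens on a surface of genus $b$ has only cacti as standard Mapper graphs. With unrestricted grids and widths, it produces every nontrivial connected graph with $b_1\le b$, up to homeomorphism (Theorem 12).
2. For every lens, the largest attainable treewidth lies between $c\lambda$ and $\lambda+1$ (Theorem 8).
3. On uniform grids with $N\ge3s$, widening by at most $s\ge1$ steps guarantees that minors come from standard Mapper at fatness $2s+1$, and at no smaller fatness (Theorem 16).
4. For the unsmoothed algorithm of Section 6, the graphs of Theorem 12(1) can be produced on uniform grids by arbitrarily small changes of the sampling density (Theorem 20).

These results limit how far the guarantees for density-based Mapper can be strengthened. Even for regular covers, no general theorem can assert that the output is a minor of a standard Mapper graph of the same lens, or that planarity is preserved. Theorem 16 says which patterns of connection can be trusted to appear in standard Mapper as well.

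### 7.2 Future Research

Theorem 12 classifies the outputs for one family of lenses, and Theorem 8 determines their largest treewidth for all lenses, up to a constant factor. We do not have an exact description of the possible outputs for an arbitrary lens.

Our width functions also change quickly over short distances. Smoothing the density estimate with a fixed window restricts this. It would be useful to know how the largest attainable treewidth depends on the size of that window and on the geometry of $X$.

## References

E. G. Alvarado, R. Belton, K.-J. Lee, S. Palande, S. Percival, E. Purvine and S. Tymochko. Any graph is a Mapper graph. arXiv:2408.11180, 2024.

M. Carrière, B. Michel and S. Oudot. Statistical analysis and parameter selection for Mapper. *Journal of Machine Learning Research*, 19, 2018.

M. Carrière and S. Oudot. Structure and stability of the one-dimensional Mapper. *Foundations of Computational Mathematics*, 18, 2018.

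V. de Silva, E. Munch and A. Patel. Categorified Reeb graphs. *Discrete & Computational Geometry*, 55, 2016.

T. K. Dey, F. Mémoli and Y. Wang. Topological analysis of nerves, Reeb spaces, Mappers, and multiscale Mappers. *Symposium on Computational Geometry*, 2017.

A. Georgakopoulos and P. Papasoglu. Graph minors and metric spaces. arXiv:2305.07456, 2023.

M. Grohe and D. Marx. On tree width, bramble size, and expansion. *Journal of Combinatorial Theory, Series B*, 99, 2009.

P. Hliněný and G. Whittle. Matroid tree-width. *European Journal of Combinatorics*, 27, 2006. Addendum in volume 30, 2009.

N. Kashyap. Matroid pathwidth and code trellis complexity. *SIAM Journal on Discrete Mathematics*, 22, 2008.

Ł. P. Michalak. Realization of a graph as the Reeb graph of a Morse function on a manifold. *Topological Methods in Nonlinear Analysis*, 52, 2018.

M. Pegoraro, A. Conforti and M. Carrière. Building confidence regions for Reeb graphs using the interleaving distance. arXiv:2607.08458, 2026.

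K. D. Ruscitti and L. McInnes. Improving Mapper's robustness by varying resolution according to lens-space density. arXiv:2410.03862, 2024.

G. Singh, F. Mémoli and G. Carlsson. Topological methods for the analysis of high dimensional data sets and 3D object recognition. *Eurographics Symposium on Point-Based Graphics*, 2007.

Q. Wang, G. Ma, R. Sridharamurthy and B. Wang. Measure-theoretic Reeb graphs and Reeb spaces. *Symposium on Computational Geometry*, 2024.
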